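# Parameter-Free Online Control: Optimal Regret Against Every Non-Explosive Linear Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for online control with convex costs usually compare against a class of strongly stable policies fixed in advance, and they deteriorate as the stability margin of that class shrinks. We remove this restriction. Suppose that a known linear system has one stabilizing controller with margin $\gamma$, and that the subgradients of the costs at $z$ have norm at most $G+L\|z\|$. We give a deterministic polynomial-time algorithm with regret $\tilde O\big((GZ+LZ^2)\sqrt{T/\gamma}\big)$ against *every* linear policy whose closed loop has spectral radius at most one. Here $Z$ is the peak of that policy's own trajectory. The algorithm is told nothing about the comparator or the size of the disturbances. We prove a matching lower bound, and show that any fixed spectral radius above one forces linear regret. As a consequence, the minimax regret in the standard strongly stable setting scales as $\gamma^{-5/2}\sqrt T$. All rates are tight up to logarithms and polynomial factors in the dimensions and the conditioning of the given controller.

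## 1 Online Control

We study the control of a known linear system under adversarial disturbances and costs (Agarwal et al., 2019). The system starts at $x_1=0$. In round $t$ the learner sees $x_t\in\mathbb R^{d_x}$, chooses $u_t\in\mathbb R^{d_u}$, and pays a convex cost $c_t(z_t)$, where $z_t=(x_t,u_t)$. It then receives a subgradient $g_t\in\partial c_t(z_t)$, and the state moves to
$$x_{t+1}=Ax_t+Bu_t+w_t .$$
Let $z_t^\pi$ be the trajectory of a policy $\pi$ under the same disturbances. The regret against $\pi$ is
$$R_T(\pi)=\sum_{t=1}^T c_t(z_t)-c_t(z^\pi_t).$$

The customary comparators are feedback laws $u=Kx$ that are *$(\kappa_0,\gamma)$-strongly stable* (Cohen et al., 2018). This means that for some matrix $H$,
$$\|H(A+BK)H^{-1}\|\le1-\gamma,\qquad \|K\|,\|H\|,\|H^{-1}\|\le\kappa_0 .$$
For bounded disturbances and costs whose gradients grow linearly, Agarwal et al. (2019) obtain $\sqrt T$ regret against this class, and Kumar et al. (2023) sharpen their analysis. Brahmbhatt et al. (2025) tabulate the original bound as $\gamma^{-5.5}\sqrt T$. They achieve $\gamma^{-4}\sqrt T$ for diagonalizable closed loops with nonnegative eigenvalues. We know of no smaller exponent in this setting, and of no matching lower bound. Extensions to unbounded noise (Ito and Tsuchiya, 2024) and affine policies (Hebbar et al., 2026) also use strongly stable comparators.

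These bounds say nothing about a comparator with margin zero. Golowich et al. (2024) prove that linear regret can be unavoidable against marginally stabilizing policies, and ask whether general linear systems have a natural tractable class in between. Xu (2026) asks more broadly which systems and policy classes allow sublinear regret, and studies classes that have no common parameterization. One could try to aggregate simulated policies directly, but a net of linear controllers is exponentially large in the dimension. Methods for *predicting* marginally stable systems (Ghai et al., 2020) regress on past observations, whereas a comparator's counterfactual state is never observed.

In the standard analysis the margin does three jobs. It limits how long the learner's mistakes persist, it limits the comparator's memory, and it confines all trajectories to a known ball on which the costs are Lipschitz. We show that only the first job is necessary.

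**Assumption 1.1.** The learner knows $A$, $B$ and one $(\kappa_0,\gamma)$-strongly stable $K_0$ with its matrix $H$. Moreover $\|B\|\le\kappa_0$, $\kappa_0\ge1$ and $\gamma\in(0,1]$.

**Definition 1.2.** A *linear policy* $\pi$ is a linear time-invariant controller, possibly with an internal state that starts at zero. Its closed loop has the form
$$s_1=0,\qquad s_{t+1}=Fs_t+Ew_t,\qquad z_t^\pi=Cs_t .$$
Its *order* is $n=\dim s_t$, its *size* is $\kappa=\max\{1,\|F\|,\|E\|,\|C\|\}$, and its *peak* is $Z=\max_{t\le T}\|z_t^\pi\|$. It is *non-explosive* if $F$ has spectral radius at most one.

Jordan blocks on the unit circle are allowed. For a simple example, take a reservoir $x_{t+1}=x_t+u_t+w_t$ with periodic zero-mean inflow. The policy $u=0$ has no margin, yet its peak is bounded, and it is optimal if only control effort is costly.

Our starting point is an idea of Jacobsen and Cutkosky (2023) for online learning on unbounded domains. When gradients grow with the learner's iterate, a weak quadratic penalty cancels the growth and charges it to the comparator. In Section 2 we develop this idea for a learner acting through a dynamical system, which removes the bounded ball. In Section 3 we represent every non-explosive policy with weights proportional to its peak, which removes the limit on memory. Section 4 combines the two and gives the lower bounds.

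**Notation.** We write $d=\max\{d_x,d_u\}$ and $W=\max_t\|w_t\|$, and assume $T\ge8$. Unmarked norms $\|\cdot\|$ are Euclidean or operator norms. $O(\cdot)$ hides absolute constants. $\tilde O(\cdot)$ also hides logarithms and polynomials in $d,n,\kappa_0$. Running times count operations on real numbers, including the solution of one scalar equation per round. One Riccati equation is solved in advance.

## 2 Control with Quadratically Bounded Costs

Following Jacobsen and Cutkosky (2023), call a convex cost *$(G,L)$-quadratically bounded* if $\|g\|\le G+L\|z\|$ for all $z$ and all $g\in\partial c(z)$. We assume this throughout, with known $G,L\ge0$ that are not both zero. Lipschitz costs have $L=0$, and the gradient condition of Agarwal et al. (2019) has $G=0$.

The learner will play $u_t=K_*x_t+v_t$ for a fixed stabilizing $K_*$. Two input sequences $v,v'$ then produce trajectories with
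$$z_t-z_t'=\sum_{i=0}^{t-1}\Phi_i(v_{t-i}-v'_{t-i}),\qquad \Phi_0=\begin{pmatrix}0\\ I\end{pmatrix},\quad \Phi_i=\begin{pmatrix}I\\K_*\end{pmatrix}(A+BK_*)^{i-1}B. \tag{1}$$
We describe this response by a gain $\Gamma$ and a delay $\tau\ge1$ such that
$$\sum_{i\ge0}\|\Phi_i\|\le\Gamma,\qquad \sum_{i\ge0}(i+1)\|\Phi_i\|\le\Gamma\tau. \tag{2}$$

Suppose that before round $t$ the learner has features $a_t=(a_{t,1},\dots,a_{t,J})$, made of $J\ge4$ vector blocks with $\|a_{t,j}\|\le1$. A parameter $M=(M_1,\dots,M_J)$ is a tuple of matrices, and it gives the input $M\cdot a_t=\sum_jM_ja_{t,j}$. With $q=\log_2J$ and $1/p+1/q=1$, define
$$\|M\|_1=\sum_j\|M_j\|_F,\qquad |M|=\Big(\sum_j\|M_j\|_F^p\Big)^{1/p},\qquad |S|_*=\Big(\sum_j\|S_j\|_F^q\Big)^{1/q}.$$
The last two norms are dual, and $|M|\le\|M\|_1$. The tuple $v\otimes a_t=(va_{t,j}^\top)_j$ satisfies $|v\otimes a_t|_*\le2\|v\|$.

> **Algorithm 1: Control with a penalized trajectory**
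>
> **Input:** $K_*,\Gamma,\tau,G,L,T$ and $\epsilon>0$.
>
> **Initialize:** $S_1=0$, $\eta=\min\{1,\sqrt{\tau/T}\}$, $\beta=72q\tau\Gamma/\eta$, and
> $$\psi(M)=\beta\int_0^{|M|}\big[G\ln(1+r/\epsilon)+8\Gamma Lr\big]\,dr .$$
> **For** $t=1,\dots,T$:
> 1. Set $M_t=\arg\min_M\ \psi(M)-\langle S_t,M\rangle$.
> 2. Play $u_t=K_*x_t+M_t\cdot a_t$. Observe $g_t$ and $w_t=x_{t+1}-Ax_t-Bu_t$.
> 3. Set $\tilde g_t=g_t+\eta Lz_t$ and $\sigma_t=S_t/|S_t|_*$, with $\sigma_t=0$ if $S_t=0$.
> 4. Set $\nabla_t=\sum_{i=0}^{t-1}(\Phi_i^\top\tilde g_t)\otimes a_{t-i}+\eta\Gamma G\sigma_t$ and $S_{t+1}=S_t-\nabla_t$.

**Theorem 2.1.** *For any parameter $U$, let $z^U_t$ be the trajectory under the inputs $v_t=U\cdot a_t$, and let $r=\|U\|_1+\epsilon$. For all disturbances and all $U$, Algorithm 1 satisfies*
$$\sum_{t=1}^Tc_t(z_t)-c_t(z_t^U)\le288q\big(\tau+\sqrt{\tau T}\big)\Big[G\Gamma r\ln\frac{er}{\epsilon}+L\Gamma^2r^2+L\max_t\|z_t^U\|^2\Big].$$

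The proof is in Appendix A.1. The two-part regularizer, with one part for $G$ and one for $L$, is due to Jacobsen and Cutkosky (2023). Their theorem does not apply directly. Our gradient is bounded in terms of $z_t$, which depends on every earlier parameter and on disturbances of unknown size.

We therefore put the quadratic penalty on the *trajectory*. The cost of changing $M_t$, including its delayed effect on the state, turns out to be at most
$$\eta\Gamma G\sum_t(|M_t|+\epsilon)+\frac{\eta L}2\sum_t\|z_t\|^2 .$$
The penalties in steps 3 and 4 cancel all of this except the $\epsilon$ term. No a priori bound on the learner's state is needed.

It remains to choose $K_*$. The obvious choice $K_0$ can have gain of order $1/\gamma$, which would spoil the rate. An LQR controller with expensive inputs avoids this loss (proof in Appendix A.2).

**Proposition 2.2.** *Under Assumption 1.1 one can compute $K_*$ with $\|K_*\|\le2\kappa_0$ such that (2) holds with $\Gamma=25d^2\kappa_0^4$ and $\tau=\frac6\gamma\ln\frac3\gamma$.*

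## 3 Representing Non-Explosive Policies

The usual features are the past disturbances. With these, the weights of a marginally stable policy can have norm polynomial in $T$ even when its trajectory is small. The next theorem supplies features for which a small trajectory implies small weights.

**Theorem 3.1.** *For every $\epsilon>0$ there are features $a_t$ with $J=O(T^3)$ blocks of norm at most one, computable from $w_1,\dots,w_{t-1}$ in time $\mathrm{poly}(T,d)$, with the following property. For every non-explosive linear policy $\pi$ there is a $V$ such that $z_t^\pi=V\cdot a_t$ for all $t\le T$, and*
$$\|V\|_1\le O\big(\sqrt d\,k^5(Z+\epsilon)\big),\qquad k=n+\big\lceil\log_2\big(16T\kappa(1+W/\epsilon)\big)\big\rceil. \tag{3}$$

The proof is in Appendix B. A natural first attempt is to expand the transfer function into first-order filters, as in atomic-norm system identification (Shah et al., 2012). This fails because the terms can be huge and cancel each other.

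Instead, we write the identity as a sum of at most $n+1$ causal filters of peak gain $O(n)$, and apply these filters to $z^\pi$ itself. Each piece then has peak $O(nZ)$. Each filter also cancels all poles of the closed loop outside two cones in the unit disc. Up to a negligible error, the corresponding piece is a linear function of a short vector that depends only on those two cones and on the disturbances. There are only $O(T^2)$ pairs of cones, whatever the order of the policy. Finally, we express each short vector in terms of its own past values, so that the weights are past values of the piece.

## 4 Optimal Regret

**Theorem 4.1.** *Let Assumption 1.1 hold and let $T\ge1/\gamma$. Run Algorithm 1 with the controller of Proposition 2.2 and the features of Theorem 3.1. Each round takes time $\mathrm{poly}(T,d)$. For all disturbances, all $(G,L)$-quadratically bounded convex costs, and all non-explosive linear policies $\pi$ simultaneously,*
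$$R_T(\pi)\le O\bigg(\Big[GD\ln\frac{eD}{\epsilon}+LD^2\Big]\sqrt{\frac T\gamma}\,\ln^2T\bigg),\qquad D=d^{5/2}\kappa_0^5k^5(Z+\epsilon),$$
*where $Z$ is the peak of $\pi$ and $k$ is given by (3).*

*Proof.* Take $V$ from Theorem 3.1 and set $U_j=(-K_*\ \ I)V_j$. Then $U\cdot a_t=u_t^\pi-K_*x_t^\pi$, so $z_t^U=z_t^\pi$ by induction on $t$. Also $\|U\|_1\le3\kappa_0\|V\|_1$, so $\Gamma(\|U\|_1+\epsilon)=O(D)$. Now apply Theorem 2.1, using $q=O(\ln T)$ and $\tau+\sqrt{\tau T}=O(\sqrt{T/\gamma}\,\ln T)$. ∎

The comparator's margin does not appear. Its size $\kappa$ and the disturbance level $W$ enter only through the peak and through logarithms. The guarantee is deterministic, so it also holds for costs and disturbances chosen adaptively.

A $(\kappa_0,\gamma)$-strongly stable policy has $n\le d$, $\kappa\le2\kappa_0^2$ and $Z\le2\kappa_0^3W/\gamma$. This gives the following bound in the standard setting.

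**Corollary 4.2.** *Suppose that a bound $W$ on the disturbances is known, and set $\epsilon=W$. The regret against every $(\kappa_0,\gamma)$-strongly stable policy is*
$$\tilde O\Big(\big(GW\gamma^{-3/2}+LW^2\gamma^{-5/2}\big)\sqrt T\Big).$$

Both terms are necessary, in the corollary and in Theorem 4.1. The two lower bounds below are proved in Appendix C.

**Theorem 4.3.** *Let $\gamma\in(0,1]$, $W>0$, $Z=W/\gamma$ and $T\ge200/\gamma$. There are a system with $d=2$ and $\|B\|\le1$, disturbances of norm $W$, and two $(1,\gamma/2)$-strongly stable policies $K_\pm$ of peak at most $2Z$, such that the following holds. For every algorithm, possibly randomized, some sequence of $(G,L)$-quadratically bounded convex costs gives*
$$\mathbb E\max_\pm R_T(K_\pm)\ge\frac{GZ+LZ^2}{600}\sqrt{\frac T\gamma}=\frac{GW\gamma^{-3/2}+LW^2\gamma^{-5/2}}{600}\sqrt T .$$

Taking $\gamma=200/T$ and $Z=1$ gives linear regret, in line with Golowich et al. (2024). Theorems 4.1 and 4.3 together locate this obstruction in the system: it disappears as soon as a single controller has a good margin.

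One might hope that a bounded peak suffices with no condition on the spectrum. It does not, even for a system with $\gamma=1$.

**Theorem 4.4.** *Consider $x_{t+1}=u_t+w_t$. Let $\delta\in(0,1]$ and $\ell=\lceil\ln8/\ln(1+\delta)\rceil$. For every algorithm there are disturbances with $W\le7$, convex 1-Lipschitz costs, and a policy $u=Kx$ with $|K|\le1+\delta$ and peak at most $12$, such that $\mathbb E R_T(K)\ge\frac12\lfloor(T-2)/\ell\rfloor$.*

## 5 Conclusion

One stabilizing controller is enough to compete with all non-explosive linear policies, at a price set by each policy's own trajectory. The dependence on the horizon, the peak and the margin of the given controller is optimal up to logarithms. Spectral radius one is the exact limit for such a guarantee.

We have not optimized the polynomial factors in $d$, $n$ and $\kappa_0$, and earlier bounds can be better when the dimension is large compared with $1/\gamma$. The running time is polynomial but far above that of spectral methods. Improving these costs, and handling unknown dynamics, remain open.

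## References

- Agarwal, Bullins, Hazan, Kakade, Singh. Online control with adversarial disturbances. ICML, 2019.
- Anava, Hazan, Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS, 2015.
- Awerbuch, Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- Boyd, Doyle. Comparison of peak and RMS gains for discrete-time systems. Systems & Control Letters, 1987.
- Brahmbhatt, Buzaglo, Druchyna, Hazan. A new approach to controlling linear dynamical systems. arXiv:2504.03952, 2025.
- Cohen, Hassidim, Koren, Lazic, Mansour, Talwar. Online linear quadratic control. ICML, 2018.
- Ghai, Lee, Singh, Zhang, Zhang. No-regret prediction in marginally stable systems. COLT, 2020.
- Golowich, Hazan, Lu, Rohatgi, Sun. Online control in population dynamics. arXiv:2406.01799, 2024.
- Grove, Littlestone, Schuurmans. General convergence results for linear discriminant updates. Machine Learning, 2001.
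- Hebbar, Hutchinson, Alizadeh, Langbort. Steady-state based approach to online non-stochastic control. arXiv:2604.17686, 2026.
- Ito, Tsuchiya. Online control of linear systems under unbounded noise. arXiv:2402.10252, 2024.
- Jacobsen, Cutkosky. Parameter-free mirror descent. COLT, 2022.
- Jacobsen, Cutkosky. Unconstrained online learning with unbounded losses. ICML, 2023.
- Kumar, Dean, Kleinberg. Online convex optimization with unbounded memory. NeurIPS, 2023.
- Shah, Bhaskar, Tang, Recht. Linear system identification via atomic norm regularization. CDC, 2012.
- Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
- Zhang, Cutkosky, Paschalidis. Adversarial tracking control via strongly adaptive online learning with memory. AISTATS, 2022.

## A Proofs for Section 2 (Control with Quadratically Bounded Costs)

### A.1 Proof of Theorem 2.1

Several ingredients are standard. Charging memory to movement follows Anava et al. (2015), and Zhang et al. (2022) combine it with comparator-adaptive learning for Lipschitz losses. The norm penalty is from Jacobsen and Cutkosky (2022), and the $p$-norm geometry is from Grove et al. (2001).

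Let $f$ be the inverse of the increasing concave function $r\mapsto\beta[G\ln(1+r/\epsilon)+8\Gamma Lr]$. Then $f$ is convex, $f(0)=0$, and
$$f'\le\min\Big\{\frac{f+\epsilon}{\beta G},\ \frac1{8\beta\Gamma L}\Big\}, \tag{4}$$
where a zero denominator gives $+\infty$.

**Movement of the iterates.** Let $\mathcal J$ be the gradient of $\frac12|\cdot|_*^2$, so that $|\mathcal J(S)|=|S|_*$. Write $s=|S|_*$. For $S\neq0$, the second derivative of $\frac12|\cdot|_*^2$ in direction $X$ is at most
$$(q-1)s^{2-q}\sum_j\|S_j\|_F^{q-2}\|X_j\|_F^2\le(q-1)|X|_*^2,$$
by Hölder's inequality. Hence $\mathcal J$ is $(q-1)$-Lipschitz from $|\cdot|_*$ to $|\cdot|$.

The minimizer in step 1 is $M(S)=\frac{f(s)}s\mathcal J(S)$, with $M(0)=0$. In particular, $|M_t|=f(|S_t|_*)$, and $\sigma_t$ is a subgradient of $|\cdot|$ at $M_t$. If $s\ge s'=|S'|_*$, convexity of $f$ gives
$$|M(S)-M(S')|\le\frac{f(s)}s(q-1)|S-S'|_*+\Big(\frac{s'}{s}f(s)-f(s')\Big)\le qf'(s)|S-S'|_* .$$

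Put $b_t=G+2L\|z_t\|$. Then $\|\tilde g_t\|\le b_t$ and $|\nabla_t|_*\le3\Gamma b_t$. With $f_t'=f'(\max\{|S_t|_*,|S_{t+1}|_*\})$, we obtain
$$|M_{t+1}-M_t|\le3q\Gamma f_t'b_t. \tag{5}$$

**Regret decomposition.** Let $\mathcal R$ be the left side of the theorem, and define the total penalties
$$\mathcal P=\eta\Gamma G\sum_t|M_t|+\frac{\eta L}2\sum_t\|z_t\|^2,\qquad \mathcal P_U=\eta\Gamma GT|U|+\frac{\eta L}2\sum_t\|z_t^U\|^2 .$$
By convexity and (1),
$$\mathcal R+\mathcal P-\mathcal P_U\le\sum_t\Big[\langle\tilde g_t,z_t-z_t^U\rangle+\eta\Gamma G\langle\sigma_t,M_t-U\rangle\Big]=\sum_t\langle\nabla_t,M_{t+1}-U\rangle+\mathcal E,$$
where
$$\mathcal E=\sum_t\Big[\sum_{i=0}^{t-1}\big\langle(\Phi_i^\top\tilde g_t)\otimes a_{t-i},\,M_{t-i}-M_{t+1}\big\rangle+\eta\Gamma G\langle\sigma_t,M_t-M_{t+1}\rangle\Big].$$
The point $M_{t+1}$ minimizes $\psi+\sum_{s\le t}\langle\nabla_s,\cdot\rangle$. The be-the-leader inequality therefore gives $\sum_t\langle\nabla_t,M_{t+1}-U\rangle\le\psi(U)$.

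**Cancellation.** Let $\omega_l=2\sum_{i\ge l}\|\Phi_i\|+\Gamma\mathbf 1\{l=0\}$. By (2), $\sum_l\omega_l\le3\Gamma\tau$. Telescoping $M_{t-i}-M_{t+1}$ and using (5),
$$\mathcal E\le\sum_{s\le t}\omega_{t-s}b_t|M_{s+1}-M_s|\le3q\Gamma\sum_{s\le t}\omega_{t-s}f_s'b_sb_t .$$
We claim that
$$f_s'b_sb_t\le\frac{8G}\beta(|M_s|+\epsilon)+\frac{2L}{\beta\Gamma}\big(\|z_s\|^2+\|z_t\|^2\big). \tag{6}$$

If $2L\max\{\|z_s\|,\|z_t\|\}\ge G$, then $b_sb_t\le16L^2(\|z_s\|^2+\|z_t\|^2)$, and the second bound in (4) gives (6).

Otherwise $b_s,b_t\le2G$, so $|S_{s+1}|_*\le|S_s|_*+6\Gamma G$. By (4), $f+\epsilon$ grows by a factor of at most $e^{6\Gamma/\beta}\le2$ over this range. Hence $f_s'\le2(|M_s|+\epsilon)/(\beta G)$, and (6) follows again.

Summing (6) and substituting the value of $\beta$,
$$\mathcal E\le9q\Gamma^2\tau\Big[\frac{8G}\beta\sum_t(|M_t|+\epsilon)+\frac{4L}{\beta\Gamma}\sum_t\|z_t\|^2\Big]=\mathcal P+\eta\Gamma GT\epsilon .$$
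Thus $\mathcal R\le\psi(U)+\mathcal P_U+\eta\Gamma GT\epsilon$. To finish, use $\psi(U)\le\beta[Gr\ln(r/\epsilon)+4\Gamma Lr^2]$, together with $\tau/\eta\le\tau+\sqrt{\tau T}$ and $\eta T\le\sqrt{\tau T}$. ∎

### A.2 Proof of Proposition 2.2

Set $\rho=2d\kappa_0^2$, $A_1=H(A+BK_0)H^{-1}$ and $B_1=HB/\rho$. Then $\|A_1\|\le1-\gamma$ and $\|B_1\|_F^2\le1/(4d)$.

Let $P$ be the optimal LQR cost matrix of $(A_1,B_1)$ with identity weights. Comparison with the zero input gives $I\preceq P\preceq I/\gamma$. Define
$$\Omega=I+B_1^\top PB_1,\qquad K_1=-\Omega^{-1}B_1^\top PA_1,\qquad N=(P^{-1}+B_1B_1^\top)^{-1}.$$
The Riccati equation reads
$$P=I+A_1^\top PA_1-K_1^\top\Omega K_1=I+A_1^\top NA_1. \tag{7}$$
For $\xi'=A_1\xi+B_1(K_1\xi+v)$, the usual completion of squares gives
$$\|\xi\|^2+\|K_1\xi+v\|^2+\xi'^\top P\xi'=\xi^\top P\xi+v^\top\Omega v. \tag{8}$$

**Bounds on $K_1$ and $\Omega$.** Taking traces in (7) and using $A_1A_1^\top\preceq I$ gives $\operatorname{tr}(K_1^\top\Omega K_1)\le d$. Hence $\|K_1\|\le\sqrt d$.

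Let $p_i$ and $n_i$ be the eigenvalues of $P$ and $N$ in decreasing order, and let $\delta_i=p_i-n_i$. We have $\delta_i\ge0$ because $N\preceq P$, and $\delta_i\le1$ by (7) and $\|A_1\|\le1$. Since $N^{-1}\preceq\frac54I$, we also have $p_i/n_i\le\frac94$. Finally,
$$\sum_i\frac{\delta_i}{p_in_i}=\operatorname{tr}(N^{-1}-P^{-1})=\|B_1\|_F^2 .$$
Because $\det\Omega=\det P/\det N$, the Cauchy–Schwarz inequality gives
$$\ln\det\Omega\le\sum_i\frac{\delta_i}{n_i}\le\Big(\sum_i\frac{\delta_i}{p_in_i}\Big)^{1/2}\Big(\sum_i\frac{\delta_ip_i}{n_i}\Big)^{1/2}\le\frac34 .$$
As $\Omega\succeq I$, we conclude that $\|\Omega\|\le4$.

**The gain.** Take $K_*=K_0+K_1H/\rho$, so that $\|K_*\|\le2\kappa_0$. With $u=K_*x+v$ and no disturbance, $\xi=Hx$ follows $\xi'=A_1\xi+B_1(K_1\xi+\rho v)$. When $v=0$, (8) shows that $\xi^\top P\xi$ contracts by a factor $1-\gamma$ in each step, so this loop is stable.

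Summing (8) from $\xi=0$ bounds the $\ell_2$ gain from $v$ to $x$ by $2\rho\kappa_0=4d\kappa_0^3$. Lemma D.1 then gives
$$\sum_{i\ge0}\|\Phi_i\|\le1+3\kappa_0\cdot2d\cdot4d\kappa_0^3\le\Gamma .$$

**The delay.** One step after a unit impulse, $\xi^\top P\xi\le4\rho^2$. Hence $\|\Phi_i\|\le12d\kappa_0^4e^{-\gamma(i-1)/2}\le\Gamma e^{-\gamma i/2}$ for $i\ge1$. Let $h=\lceil\frac4\gamma\ln\frac3\gamma\rceil$. Using $1-e^{-\gamma/2}\ge\gamma/3$,
$$\sum_i(i+1)\|\Phi_i\|\le h\Gamma+\Gamma\sum_{i\ge h}(i+1-h)e^{-\gamma i/2}\le(h+1)\Gamma\le\tau\Gamma .\qquad∎$$

## B Proofs for Section 3 (Representing Non-Explosive Policies)

Let $\varphi(\zeta)=|\arg\zeta|\in[0,\pi]$, with $\varphi(0)=0$. For an integer $k\ge1$ and an angle $\theta\in[0,\pi]$, define the *cone*
$$\mathcal K_\theta=\Big\{\zeta\in\mathbb C:\ 1-|\zeta|\ge\max\Big(\frac1{2T},\frac{|\varphi(\zeta)-\theta|}{128k}\Big)\Big\}.$$

### B.1 Separating the poles

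The following lemma is an explicit Bézout identity of the kind that appears in the corona theorem. Its important feature is the control on where the new poles lie.

**Lemma B.1.** *Let $n\le k$, and let $\mu_1,\dots,\mu_n$ satisfy $1-|\mu_i|\ge1/(2T)$. For each $\theta$ there is a rational function $\chi_\theta$ of degree at most $n$ with $|\chi_\theta|\le3/2$ outside $\mathcal K_\theta$. At each $\mu_i\notin\mathcal K_\theta$, the function $\chi_\theta$ vanishes if $\varphi(\mu_i)>\theta$, and $1-\chi_\theta$ vanishes if $\varphi(\mu_i)<\theta$. The order of vanishing is at least the multiplicity of $\mu_i$ in the list.*

*Proof.* Let $\Lambda=32k$ and $\Delta_i=|\varphi(\mu_i)-\theta|$. Call $i$ *shallow* if $1-|\mu_i|<\Delta_i/\Lambda$. Every $\mu_i\notin\mathcal K_\theta$ is shallow. For shallow $i$, set
$$\mu_i'=\Big(1-\frac{\Delta_i}\Lambda\Big)\frac{\mu_i}{|\mu_i|},\qquad e_i(\zeta)=\frac{\zeta-\mu_i}{\zeta-\mu_i'} .$$

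Fix $\zeta\notin\mathcal K_\theta$, and write $s=|\zeta|$, $\rho=|\mu_i|$ and $\rho'=|\mu_i'|<\rho$. Both $s$ and $\rho'$ exceed $0.9$. Let $\vartheta\in[0,\pi]$ be the angle between $\zeta$ and $\mu_i$. Then $\vartheta\ge|\varphi(\zeta)-\varphi(\mu_i)|$, and
$$|\zeta-\mu_i|^2=(s-\rho)^2+4s\rho\sin^2(\vartheta/2).$$
The same formula holds for $\mu_i'$ with $\rho'$. There are two cases.

(a) Suppose $|\varphi(\zeta)-\varphi(\mu_i)|\ge\Delta_i$. Then $|\zeta-\mu_i'|\ge1.8\Delta_i/\pi\ge\Delta_i/2$. Since $|\mu_i-\mu_i'|\le\Delta_i/\Lambda$, we get $|e_i(\zeta)-1|\le2/\Lambda$.

(b) Otherwise $|\varphi(\zeta)-\theta|<2\Delta_i$. Since $\zeta\notin\mathcal K_\theta$,
$$1-s<\max\Big\{\frac1{2T},\frac{\Delta_i}{2\Lambda}\Big\}\le1-\frac{\rho+\rho'}2 .$$
So $|s-\rho|\le|s-\rho'|$, and $|e_i(\zeta)|\le\sqrt{\rho/\rho'}\le(1-\pi/\Lambda)^{-1/2}\le1+2/\Lambda$.

Let $N_+$ be the product of the $e_i$ over shallow $i$ with $\varphi(\mu_i)>\theta$, and let $N_-$ be the product over those with $\varphi(\mu_i)<\theta$. Outside $\mathcal K_\theta$, both have modulus at most $e^{1/16}<1.07$.

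If $\varphi(\zeta)\le\theta$, every factor of $N_+$ is in case (a), so $|1-N_+(\zeta)|<0.07$. If $\varphi(\zeta)\ge\theta$, the same holds for $N_-$. Hence $Q=1-(1-N_-)(1-N_+)$ satisfies $|Q|\ge0.85$ outside $\mathcal K_\theta$. Define
$$\chi_\theta=\frac{N_+}Q,\qquad\text{so that}\qquad1-\chi_\theta=\frac{N_-(1-N_+)}Q .$$
These formulas give the bound and the zeros. Clearing denominators shows that the degree is at most $n$. ∎

### B.2 The features

Let $R=1+1/T$, and define the vector-valued polynomial
$$y_t(\zeta)=\sum_{i=1}^{t-1}R^i\zeta^{i-1}w_{t-i}.$$
There is one block for each $k\in\{1,\dots,T\}$ and each pair $\theta,\theta'$ from the grid $\{0,\pi/T,\dots,\pi\}$. There are also $T$ scalar blocks, the $j$-th of which equals $\mathbf 1\{t=j\}$. The block for $(k,\theta,\theta')$ is built in three steps.

**A net.** Consider the scales $\delta=2^i/(2T)\le1$ for $i\ge0$. The points of $\mathcal K_\theta\cup\mathcal K_{\theta'}$ with $\delta\le1-|\zeta|\le2\delta$ lie in four annular sectors of angular width $O(k\delta)$. Split these sectors into $O(k)$ cells of diameter at most $\delta/4$, and pick one point from each cell. This gives a set $\mathcal N$ of $O(k\log T)$ points. Every $\zeta$ within $1/(8T)$ of the two cones has a point $\nu(\zeta)\in\mathcal N$ with
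$$|\zeta-\nu(\zeta)|\le(1-|\nu(\zeta)|)/2. \tag{9}$$

**Taylor coefficients.** Let $m=8k^2$. For $\nu\in\mathcal N$ and $0\le l<m$, put
$$Y_{t,\nu,l}=(1-|\nu|)^l\,y_t^{(l)}(\nu)/l! .$$
Stack the real and imaginary parts into a vector $Y_t\in\mathbb R^N$, where $N=O(dk^3\log T)$.

**Normalization.** This step is an online version of a barycentric spanner (Awerbuch and Kleinberg, 2008). Maintain an $N\times(N+T)$ matrix $X$, initially $(2^{-m}\epsilon I\ \ 0)$. In round $t$, if $Y_t^\top(XX^\top)^{-1}Y_t>1$, write $Y_t$ into the first empty column. Call the resulting matrix $X_t$. The feature block is
$$\alpha_t=X_t^\top(X_tX_t^\top)^{-1}Y_t .$$
Then $\|\alpha_t\|^2=Y_t^\top(X_tX_t^\top)^{-1}Y_t\le1$. Since $\alpha_t$ vanishes on the empty columns of $X_t$,
$$Y_t=X_T\alpha_t\qquad\text{for all }t\le T. \tag{10}$$

All three steps take time $\mathrm{poly}(T,d)$, and none uses a bound on $W$.

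### B.3 Proof of Theorem 3.1

Take $k$ from (3). If $k>T$, the scalar blocks alone represent $z^\pi$ with $\|V\|_1\le TZ\le kZ$. So assume $k\le T$.

For a function $g(\zeta)=\sum_{i\ge0}g_i\zeta^{-i}$ and a sequence $w$, write $(g\star w)_t=\sum_{i=0}^{t-1}R^ig_iw_{t-i}$. Products of functions correspond to compositions of these operators. We have $z^\pi=h\star w$ for
$$h(\zeta)=C(R\zeta I-F)^{-1}E .$$
The eigenvalues $\mu_1,\dots,\mu_n$ of $F/R$ satisfy $1-|\mu_i|\ge1/(2T)$. Every pole of $h$ is one of them, and its order is at most its multiplicity.

**Step 1: bounded pieces.** Round each $\varphi(\mu_i)$ to the grid, and let $\theta_1<\dots<\theta_b$ be the distinct results, so $b\le n$. Each $\mu_i$ lies in the cone of any $\theta_j$ nearest to $\varphi(\mu_i)$. Let $\chi_j=\chi_{\theta_j}$ be given by Lemma B.1. Put $\chi_0=0$, $\chi_{b+1}=1$, $\theta_0=\theta_1$ and $\theta_{b+1}=\theta_b$. Define
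$$h_j=(\chi_{j+1}-\chi_j)h\quad(0\le j\le b),\qquad\text{so that}\qquad h=\sum_jh_j .$$
By Lemma D.1, the absolute values of the coefficients of $\chi_{j+1}-\chi_j$ sum to at most $3(2n+1)\le9n$. Since $R^T\le e$ and $h_j\star w=(\chi_{j+1}-\chi_j)\star z^\pi$,
$$\|(h_j\star w)_t\|\le25nZ\qquad(t\le T). \tag{11}$$

We claim that all poles of $h_j$ lie in $\mathcal K_{\theta_j}\cup\mathcal K_{\theta_{j+1}}$. This holds for the poles of $\chi_j$ and $\chi_{j+1}$, so consider a $\mu_i$ outside both cones. Its nearest chosen angle is neither $\theta_j$ nor $\theta_{j+1}$. There are two possibilities:

- $j\ge1$ and $\varphi(\mu_i)<\theta_j$. Then $1-\chi_j$ and $1-\chi_{j+1}$ both vanish at $\mu_i$.
- $j<b$ and $\varphi(\mu_i)>\theta_{j+1}$. Then $\chi_j$ and $\chi_{j+1}$ both vanish at $\mu_i$.

In each case the order of vanishing is enough to cancel the pole of $h$.

**Step 2: each piece is nearly linear in one vector $Y_t$.** Fix $j$, and use the block $(k,\theta_j,\theta_{j+1})$. Let $\mathcal C$ be the oriented boundary of the union of the discs of radius $1/(8T)$ around the poles of $h_j$. There are at most $3n$ poles, so $\mathcal C$ has length at most $2\pi$. It lies inside the unit disc. Since $h_j(\infty)=0$, the residue theorem gives
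$$(h_j\star w)_t=\frac1{2\pi\mathrm i}\oint_{\mathcal C}h_j(\zeta)y_t(\zeta)\,d\zeta. \tag{12}$$

A crude bound on $h_j$ will suffice. On the unit circle, $|\det(R\zeta I-F)|\ge T^{-n}$ and $\|R\zeta I-F\|\le3\kappa$. Hence, on the circle,
$$\|h_j\|\le3\kappa^2(3\kappa)^{n-1}T^n\le2^{k(n+1)}.$$
Let $Q_j$ be the monic least common denominator of the entries of $h_j$, which has degree at most $3n$. Applying the maximum principle to $Q_jh_j$ gives
$$\|h_j(\zeta)\|\le(16T)^{3n}2^{k(n+1)}\le2^{5k^2}\qquad(\zeta\in\mathcal C).$$

On the unit disc, $\|y_t\|\le eTW\le2^k\epsilon$. By Cauchy's estimate, every scaled Taylor coefficient also has norm at most $2^k\epsilon$. In (12), replace $y_t(\zeta)$ by
$$\sum_{l<m}\Big(\frac{\zeta-\nu}{1-|\nu|}\Big)^lY_{t,\nu,l},\qquad\nu=\nu(\zeta).$$
By (9), this changes $y_t(\zeta)$ by at most $2^{1-m+k}\epsilon$. The real part of the new integral equals $\mathcal L_jY_t$ for a real matrix $\mathcal L_j$ that does not depend on $t$. It satisfies
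$$\|\mathcal L_j\|\le2^{5k^2+1}\le2^m,\qquad\big\|\operatorname{Re}(h_j\star w)_t-\mathcal L_jY_t\big\|\le2^{1+k-3k^2}\epsilon\le\frac\epsilon T. \tag{13}$$

**Step 3: the weights.** Give this block the weight $V_j=\mathcal L_jX_T$, adding the weights if two pieces share a block. By (10), $V_j\alpha_t=\mathcal L_jY_t$. Each nonzero column of $X_T$ is either an initial column or some $Y_t$. By (11) and (13), each column of $V_j$ therefore has norm at most $25nZ+\epsilon$.

It remains to count the nonzero columns. The determinant of $XX^\top$ starts at $(4^{-m}\epsilon^2)^N$ and more than doubles at each insertion. By the AM–GM inequality, it never exceeds $(4^{-m}\epsilon^2+T4^k\epsilon^2)^N$. The number of nonzero columns is thus at most
$$N+N\log_2(1+T4^{k+m})=O(dk^6),$$
where we used $\log_2T\le k$. Hence $\|V_j\|_F=O(\sqrt d\,k^3(nZ+\epsilon))$.

By (13), the residual $z_t^\pi-\sum_j\mathcal L_jY_t$ has norm at most $(n+1)\epsilon/T$. Use it as the weight of the $t$-th scalar block. The representation is now exact, and summing over the at most $n+1$ pieces gives (3). ∎

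## C Proofs for Section 4 (Optimal Regret)

In both proofs the adversary uses independent uniform signs. We bound the expected regret for each fixed value of the algorithm's random seed. Averaging then gives one sign sequence that attains the bound.

### C.1 Proof of Theorem 4.3

Keeping a sign fixed over a block is a standard device for lower bounds with memory; see Kumar et al. (2023). Here we must also handle unconstrained controls and respect the growth condition.

Write the state as $x=(p,y)$, with
$$p_{t+1}=(1-\gamma)p_t+W,\qquad y_{t+1}=(1-\gamma)y_t+\gamma u_t .$$
The policies $K_\pm$ play $u=\pm p/4$. Their closed loops have norm at most $1-3\gamma/4$.

The sequence $p_t$ is nondecreasing, is bounded by $Z$, and does not depend on the controls. Under $K_\pm$ we have $y_t=\pm\bar y_t$, where $\bar y_t$ is nondecreasing and $0\le\bar y_t\le p_t/4$. The peak is therefore at most $2Z$. For $t>2\lceil2/\gamma\rceil$, we have $p_t\ge3Z/4$ and $\bar y_t\ge Z/8$.

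Divide these later rounds into complete blocks of length $\ell=\lfloor1/\gamma\rfloor$. There are at least $T/(2\ell)$ blocks. Outside the blocks the cost is zero. In block $b$, which has sign $\sigma_b$, the cost is
$$c_t(p,y,u)=\lambda\max\big\{0,\ p+\sigma_by+|u-y|-Z/2\big\},\qquad\lambda=\frac{G+LZ/5}3 .$$
This function is convex and $\sqrt6\lambda$-Lipschitz, and it vanishes on a neighborhood of the ball of radius $Z/5$. It is therefore $(G,L)$-quadratically bounded.

Let $\Sigma$ be the sum of $p_t-Z/2$ over all rounds in blocks. Every trajectory satisfies $|y_{t+1}-y_t|=\gamma|u_t-y_t|$. Since $\gamma\ell\le1$, a block starting at time $t_b$ has
$$\sum_{t\in b}\big(\sigma_by_t+|u_t-y_t|\big)\ge\ell\sigma_by_{t_b}.$$
For the learner, the right side has mean zero. Its expected total cost is thus at least $\lambda\Sigma$.

For $K_\pm$, the second argument of the maximum is nonnegative. Also $\sum_t|u_t-y_t|\le Z/(4\gamma)$, because $\bar y_t$ is monotone. By Khintchine's inequality,
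$$\mathbb E\max_\pm R_T(K_\pm)\ge\lambda\Big(\mathbb E\Big|\sum_b\sigma_b\sum_{t\in b}\bar y_t\Big|-\frac Z{4\gamma}\Big)\ge\lambda Z\Big(\frac{\sqrt{\ell T}}{16}-\frac1{4\gamma}\Big)\ge\frac{\lambda Z}{40}\sqrt{\frac T\gamma}.$$
The last step uses $\ell\ge1/(2\gamma)$ and $T\ge200/\gamma$. Finally, $\lambda\ge(G+LZ)/15$. ∎

### C.2 Proof of Theorem 4.4

Let $t_b=2+b\ell$, and let $\sigma_1,\sigma_2,\dots$ be the signs. Set $w_1=1$, $w_{t_1-1}=-7$, and $w_{t_{b+1}-1}=-5\sigma_b$ for $b\ge1$. For $b\ge1$, the cost at time $t_b$ is $|x-\sigma_b|$. All other disturbances and costs are zero. The learner's state at time $t_b$ is independent of $\sigma_b$, so its expected cost in that round is at least $1$.

For $a\in[6,8]$, consider the policy $K=a^{1/\ell}\le1+\delta$. Its states $\xi_b(a)$ at the times $t_b$ satisfy
$$\xi_1=a-7,\qquad\xi_{b+1}=a\xi_b-5\sigma_b .$$
We construct nested closed intervals $I_b$ with $\xi_b(I_b)=[-1,1]$, starting from $I_1=[6,8]$. On $I_b$, the function $\xi_b$ takes the values $\sigma_b/2$ and $\sigma_b$. At those two points, $\sigma_b\xi_{b+1}$ is at most $-1$ and at least $1$, respectively. By continuity, $\xi_{b+1}$ maps some closed subinterval $I_{b+1}$ onto $[-1,1]$. On that subinterval,
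$$\sigma_b\xi_b=\frac{5+\sigma_b\xi_{b+1}}a\in\Big[\frac12,1\Big].$$

Choose $a$ in all the intervals. The resulting policy keeps $|x_t|,|u_t|\le8$. It pays at most $1/2$ in each of the $\lfloor(T-2)/\ell\rfloor$ rounds that carry a cost. ∎

## D Supporting Lemmas

The following inequality is due to Boyd and Doyle (1987). We include the short argument.

**Lemma D.1.** *Let $g(\zeta)=\sum_{i\ge0}g_i\zeta^{-i}$, where $g_i=CF^{i-1}E$ for $i\ge1$ and $F$ is an $n\times n$ matrix of spectral radius less than one. This includes every scalar rational function of degree at most $n$ that is bounded on $|\zeta|\ge1$. Let $\|g\|_\infty=\max_{|\zeta|=1}\|g(\zeta)\|$, which is the $\ell_2$ gain of convolution with $(g_i)$. Then $\|g_0\|\le\|g\|_\infty$ and*
$$\sum_{i\ge1}\|g_i\|\le2n\|g\|_\infty .$$

*Proof.* The coefficient $g_0$ is the mean of $g$ on the circle. The block Hankel matrix $(g_{i+j+1})_{i,j\ge0}$ has rank at most $n$. It is a corner of the convolution operator, so its norm is at most $\|g\|_\infty$. Its nuclear norm is therefore at most $n\|g\|_\infty$, and this bounds the sum of the norms of its diagonal blocks $g_1,g_3,\dots$. Deleting the first block row gives the same bound for $g_2,g_4,\dots$. ∎
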